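# What the adaptive normal-hypergeometric-inverted-beta priors learn from strong sparse signals

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The adaptive normal-hypergeometric-inverted-beta (ANHIB) prior learns two shape parameters, a global scale and the noise variance. We determine where their posterior concentrates when a $p$-dimensional normal mean has $k$ non-zero coordinates and $\log p\ll k\ll p$. The standardized signals are of order $\sqrt{2\log(p/k)}$ and exceed this threshold by a fixed factor. The posterior is then governed by a peaks-over-threshold likelihood. If the global scale is fixed, the tail parameter is asymptotically the reciprocal of Hill's estimator. For signals of common size $\sqrt{2r\log(p/k)}$, $r>1$, this fixed-scale posterior contracts at the minimax rate if and only if $r>e$, while the loss of its mean is asymptotically $1+2/\log r$ times the oracle loss. For the same signals under the default half-Cauchy prior, the global scale diverges, and minimax contraction holds for $r\ge e$ and fails for $r\le\sqrt e$.

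**KEYWORDS** Sparsity; global-local shrinkage; Hill estimator; peaks over threshold; posterior contraction

**MATHEMATICS SUBJECT CLASSIFICATION** 62F15

## 1. Introduction

Suppose that we observe
$$\mathbf X\mid\boldsymbol\theta,\sigma\sim N(\boldsymbol\theta,\sigma^2\mathbf I_p),\tag{1}$$
where the true values $\boldsymbol\theta^0$ and $\sigma_0$ are unknown and $\boldsymbol\theta^0$ has $k=o(p)$ non-zero coordinates. Under squared error loss the minimax risk is asymptotically $2\sigma_0^2k\log(p/k)$ [2]. An oracle who knows the support has risk $\sigma_0^2k$.

Shrinkage priors with a prescribed tail, such as the horseshoe [3], are well understood in this model. Van der Pas et al. [4] proved adaptive contraction when the global scale of the horseshoe is learned. Song [5] showed that sufficiently heavy polynomial tails give nearly the minimax constant. Castillo and Mismer [6] found that an empirical Bayes posterior with a Laplace slab can be suboptimal although its mean is rate-optimal, and that a Cauchy slab removes the defect. Recently, Wakayama [7] treated unknown variance and showed that, for strong signals, the half-Cauchy horseshoe incurs risk of order $k$ at the zero coordinates. None of these results allows a polynomial tail exponent to be learned.

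Several methods do learn it. Yu, Xu and Cao [1] obtained the ANHIB prior by placing hyper-priors on both shapes and on the scale of the hypergeometric inverted-beta family of Polson and Scott [8]. Related proposals estimate the shapes of the normal-beta prime prior [9,10]. Lee et al. [11] learn the tail of generalized Pareto local scales, and use Hill's estimator [12] to tune their sampler. The theory in [1] concerns a single coordinate, so it does not say what the shared parameters learn when $p$ is large. The answer is not evident, because a sparse vector with equal signals has no true tail index.

We answer this question for strong signals and derive three consequences.

1. With a fixed global scale, the learned tail parameter is asymptotically the reciprocal of Hill's estimator at the threshold $\sigma_0\sqrt{2\log(p/k)}$, although the prior involves no threshold.
2. With the default half-Cauchy prior and equal signals, the global scale tends to infinity. All of the sparsity is carried by a shape parameter.
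3. The learned tail determines the posterior radius and the exact constant in the loss of the posterior mean. With a fixed scale and equal signals, contraction has a sharp transition at signal size $\sigma_0\sqrt{2e\log(p/k)}$.

Section 2 describes the priors and the limiting criterion. Section 3 states the results on the posterior, and Section 4 discusses their scope. The proofs are in the Appendix.

## 2. The priors and their limiting tails

### 2.1. Priors and signals

Let $\theta_i\mid\kappa_i,\sigma\sim N(0,\sigma^2\lambda_i^2)$ with $\kappa_i=1/(1+\lambda_i^2)$. Given the hyper-parameters, the $\kappa_i$ are independent with density
$$\frac1{\mathcal Z}\,\frac{\kappa^{a-1}(1-\kappa)^{b-1}}{1-\kappa+\tau^2\kappa},\qquad 0<\kappa<1,\tag{2}$$
where $\mathcal Z=\mathcal Z(a,b,\tau)$. The noise level has the prior $\mathrm d\sigma/\sigma$. We consider three specifications.

- **(P1) ANHIB [1].** Independently, $a+b\sim\mathrm{Gamma}(a_0,b_0)$, $a/(a+b)\sim\mathrm{Beta}(\alpha_0,\beta_0)$ and $\tau\sim C^+(0,1)$. The four constants are arbitrary fixed positive numbers.
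- **(P2) Fixed scale.** Here $\tau>0$ is a constant, and $(a,b)$ is as in (P1), conditioned on $a\le\bar a$ for some $\bar a\in(0,\infty]$. Taking $\tau=1$ and $\bar a=\infty$ gives the normal-beta prime prior with learned shapes.
- **(P3) Horseshoe.** Here $a=b=1/2$ and $\tau\sim C^+(0,1)$. This serves as a benchmark.

Write $S$ for the support of $\boldsymbol\theta^0$, $\epsilon=k/p$ and $L=\log(p/k)$. We assume the following throughout.

**Assumption A.** As $p\to\infty$, $\epsilon\to0$ and $k/\log p\to\infty$. The numbers $\log\{(\theta_i^0)^2/(2\sigma_0^2L)\}$, $i\in S$, lie in a fixed compact subset of $(0,\infty)$. Their empirical distribution converges weakly to a distribution $H$, whose mean is denoted by $h$.

We speak of *equal signals* when $|\theta_i^0|=\sigma_0\sqrt{2rL}$ on $S$ for a fixed $r>1$. Then $H$ is the point mass at $h=\log r$.

### 2.2. The peaks-over-threshold criterion

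Let $\phi$ and $\bar\Phi$ be the standard normal density and survival function, and put $\chi(x)=\sqrt x\,\phi(\sqrt x)$. For $a\ge0$ and $0\le u\le1$, define
$$\mu_{a,u}(\mathrm dK)=\frac{K^{a-1}\,\mathrm dK}{1-u+uK}\quad(K>0),\qquad J(a,u)=\int2\bar\Phi(\sqrt K)\,\mu_{a,u}(\mathrm dK).$$
The integral is finite exactly on $\Omega=\{a>0,u<1\}\cup\{a>1,u=1\}$. On $\Omega$ set
$$f_{a,u}(w)=\frac1{J(a,u)}\int\chi(Ke^w)\,\mu_{a,u}(\mathrm dK)\quad(w\in\mathbb R),\qquad \Lambda(a,u)=\int\log f_{a,u}\,\mathrm dH.\tag{3}$$
Restricted to $w>0$, $f_{a,u}$ is a probability density. It describes the logarithmic excess of $X_i^2$ over the squared threshold. In particular,
$$f_{a,0}(w)=f_{a+1,1}(w)=ae^{-aw}.$$

**Theorem 2.1:** *The set $\mathcal M$ of maximizers of $\Lambda$ over $\Omega$ is non-empty and compact. Moreover:*

(1) *Every $(a,u)\in\mathcal M$ has $0<u<1$, provided that*
$$\int e^{-w}\,\mathrm dH(w)<\frac1{1+h}.\tag{4}$$

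(2) *For equal signals, (4) holds and every $(a,u)\in\mathcal M$ satisfies*
$$\frac1h<a<1+\frac1h,\qquad \frac1h-1<f_{a,u}(0)\le\frac{1+\log(1+h)}h.$$

**Proof:** See Section A.1. ■

## 3. Theoretical properties of the posterior

Statements about parameters are made *in posterior probability*. Thus $Y\to0$ means that $\Pi(|Y|>\delta\mid\mathbf X)\to0$ in probability under $(\boldsymbol\theta^0,\sigma_0)$ for every $\delta>0$. Likewise, $Y\asymp Y'$ means that $Y/Y'$ lies between two positive constants with posterior probability tending to one.

### 3.1. Limits of the hyper-parameters

**Theorem 3.1:** *Under Assumption A, $\sigma\to\sigma_0$ for each of the three priors. Moreover:*

(1) *Under (P2), $a\to a^*=\min(1/h,\bar a)$ and $b\asymp\epsilon L^a$.*

(2) *Under (P1), put $u=\tau^2/(\tau^2+2L)$. The distance from $(a,u)$ to $\mathcal M$ tends to zero. If (4) holds, then*
$$\tau^2\asymp L\to\infty,\qquad b\asymp\epsilon L^{a-1}.$$

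**Proof:** See Section A.3. ■

**Remark:** Hill's statistic for the squared data is the average of $\log\{X_i^2/(2\sigma_0^2L)\}$ over the observations for which this quantity is positive. It converges to $h$, because the zero coordinates contribute $o_P(k)$ to both the sum and the count. So when $\bar a=\infty$, the limit in part (1) is the reciprocal of the limit of Hill's statistic.

Part (2) contrasts with the horseshoe, whose scale is of order $\epsilon\sqrt L$ for strong signals (see [7]). For large $\lambda^2$, the density of $\lambda^2$ implied by (2) is approximately proportional to $(\lambda^2)^{-a}/(\tau^2+\lambda^2)$. Once a small $b$ accounts for the zeros, $\tau$ is free to place the bend of this power law at the scale of the signals.

### 3.2. A phase transition in posterior contraction

Let
$$R=\frac{\|\boldsymbol\theta-\boldsymbol\theta^0\|^2}{2\sigma_0^2kL}.$$
The posterior contracts at the minimax rate at $\boldsymbol\theta^0$ if $R$ is bounded in posterior probability.

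**Theorem 3.2:** *Suppose that Assumption A holds.*

(1) *Under (P2), $R\to a^*/(1-a^*)$ if $a^*<1$. If $a^*\ge1$, then $R\to\infty$ and $R=L^{a^*-1+o(1)}$.*

(2) *Under (P1) and (4), $R=L^{(a-2)_++o(1)}$. If $a\ge2$ throughout $\mathcal M$, then $R\to\infty$. If $a<2$ throughout $\mathcal M$, then $R$ is bounded and*
$$R-\int_{-\infty}^0e^wf_{a,u}(w)\,\mathrm dw\to0.$$

(3) *Under (P3), $R\to1$.*

**Proof:** See Section A.4. ■

Combining this with Theorem 2.1 gives the following.

**Corollary 3.3:** *Suppose that Assumption A holds with equal signals.*

(1) *Under (P2) with $\bar a=\infty$, the posterior contracts at the minimax rate if and only if $r>e$, and*
$$\frac{\|\boldsymbol\theta-\boldsymbol\theta^0\|^2}{\sigma_0^2}=\begin{cases}\dfrac{2+o(1)}{\log r-1}\,kL,&r>e,\\[2mm] kL^{1/\log r+o(1)},&1<r\le e.\end{cases}$$

(2) *Under (P1), the posterior contracts at the minimax rate if $r\ge e$, and does not if $r\le\sqrt e$. In the latter case, $R\ge L^{1/\log r-2}$ with posterior probability tending to one.*

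The exponents are unbounded as $r\downarrow1$. Hence, when $\log p\ll k\ll p$, there is no constant $C$ for which either posterior contracts at the squared rate $kL^C$ uniformly over $k$-sparse vectors.

**Remark:** The proof shows that the posterior sum of squares at the zero coordinates is the one predicted by the fitted prior, conditioned on the observations lying below the threshold. The hyper-parameters, however, are fitted to the observations above it. Signals near the threshold produce a steep tail, and its extrapolation downwards assigns too much variance to the zeros.

### 3.3. Loss of the Bayes estimator

**Theorem 3.4:** *Under Assumption A, let $\hat{\boldsymbol\theta}=E(\boldsymbol\theta\mid\mathbf X)$ and $Q=\|\hat{\boldsymbol\theta}-\boldsymbol\theta^0\|^2/(\sigma_0^2k)$. Then, in probability, $Q\to1+2a^*$ under (P2) and $Q\to2$ under (P3). Under (P1) and (4),*
$$1+2\min_{\mathcal M}f_{a,u}(0)-o_P(1)\le Q\le1+2\max_{\mathcal M}f_{a,u}(0)+o_P(1).$$

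**Proof:** See Section A.5. ■

Thus the posterior mean has loss of the oracle order even when the posterior itself is far too wide.

For equal signals, Theorem 2.1 shows that the ANHIB estimator is asymptotically worse than the horseshoe if $r\le e^{2/3}$. It is better for all large $r$, and its loss constant tends to the oracle value 1 as $r\to\infty$. This agrees qualitatively with Table 3 of [1], where the horseshoe is better at signal size 4 and the ANHIB estimator is better at sizes 6 and 7.

The results also suggest a remedy. Under Assumption A, (P2) with $\bar a=1/2$ has limits of both $R$ and $Q$ that are never larger than those of the horseshoe. Both are strictly smaller when $h>2$.

## 4. Discussion

For the signals considered here, learning the shape of the prior amounts to fitting an extreme value model. This helps when the signals are far above the threshold and inflates the posterior when they are close to it. Simulations that report only the error of the posterior mean can miss the inflation.

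We have not proved that $\mathcal M$ is a single point, nor located the transition for (P1) within $\sqrt e<r<e$. Theorem 3.2 reduces the latter question to the two-dimensional maximization in (3). The results do not cover signals at or below the threshold, or $k=O(\log p)$, where the hyper-prior can compete with the likelihood. Since the asymptotic parameter is $\log(p/k)$, the limits may be approached slowly.

## Appendix. Proofs of the main theorems

The letters $c$ and $C$ denote positive constants that may change from line to line.

### A.1 Proof of Theorem 2.1

For $0<u<1$, put $\rho=u/(1-u)$, $s=a+1/2$ and $y=e^w/(2\rho)$. The substitution $G=Ke^w/2$ shows that, as a function of $w$,
$$f(w):=f_{a,u}(w)\propto e^{-aw}\int_0^\infty G^{s-1}e^{-G}\frac y{y+G}\,\mathrm dG.$$
Let $E_w$ denote expectation under the density proportional to this integrand. Set $B=G/(y+G)$ and $\beta(w)=E_wB\in(0,1)$. Then
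$$(\log f)'=\beta-a.$$
The integrand is jointly log-concave in $(\log G,w)$, and marginals of log-concave functions are log-concave [13]. Hence $\beta$ is non-increasing. Including the endpoints $u=0,1$, we have $-a\le(\log f)'\le1-a$ and $a-1\le f(0)\le a$.

*Compactness.* By dominated convergence, $J$ and $\Lambda$ are continuous on $\Omega$. Since $f(w)\le ae^{-(a-1)w}$ for $w>0$, we have $\Lambda\to-\infty$ as $a\to\infty$.

If $(a,u)$ tends to a finite point outside $\Omega$, then $J\to\infty$ by Fatou's lemma. For $w$ in the support of $H$, the integral of $\chi(Ke^w)$ in (3) is at most $C\sqrt\delta\,J$ over $K\le\delta<1$, and stays bounded over $K>\delta$. So again $\Lambda\to-\infty$. The upper level sets of $\Lambda$ are therefore compact.

*Part (1).* On each of the edges $u=0$ and $u=1$, the maximum of $\Lambda$ is $\Lambda(1/h,0)$. Expanding $(1+\rho K)^{-1}$ at $\rho=0$ gives
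$$\Lambda(a,u)=\log a-ah+\rho(2a+1)\Big\{\frac a{a+1}-\int e^{-w}\mathrm dH\Big\}+O(\rho^2).$$
At $a=1/h$ the coefficient of $\rho$ is positive by (4). Thus neither edge contains a maximizer.

*Part (2).* Condition (4) reads $e^h>1+h$, which is true. Fix $(a,u)\in\mathcal M$, and let $W$ have density $f$ on $(0,\infty)$ and survival function $\bar F$. Put $\xi=\partial_s\log\beta$ and
$$\Psi(x)=EW-x-E\int_x^W\xi\beta\,\mathrm dw.$$
The equation $\partial_a\Lambda=0$ is $\Psi(h)=0$.

Integration by parts gives $E_w[G\psi'(G)]=E_w[(G+B-s)\psi(G)]$ for $\psi=1$ and for $\psi=B$. The first choice yields $E_wG=s-\beta$, so $\beta<s$.

The law of $G$ has a monotone likelihood ratio in $s$, so $\xi\ge0$. Also, $\beta/(s-\beta)$ is the mean of $1/(y+G)$ under the size-biased law of $G$, so it decreases in $s$. Therefore $\beta/s$ decreases in $s$, and
$$0\le\xi\le1/s.$$
It follows that $\Psi'=\xi\beta-1<0$. For the bounds on $a$, it now suffices to show that $\Psi(1/a)>0$, and that $\Psi(1/(a-1))<0$ when $a>1$.

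First let $x=1/a$ and $N(v)=\int_v^\infty\beta f=a\bar F(v)-f(v)$. The function $N$ is decreasing, so $N(x)\le a\int_0^xN$. Since $a<s$ and $\beta<s$,
$$E\int_x^W\xi\beta\le\frac1s\int_x^\infty\beta\bar F=\frac{N(x)+\int_x^\infty\beta N}{sa}<\frac1a\int_0^\infty N=EW-x.$$
Thus $\Psi(1/a)>0$.

Now let $a>1$. We claim that $\xi$ is non-decreasing in $w$. Differentiation gives $\beta'=2E_wB^2-\beta-\beta^2$. The choice $\psi=B$, together with $BG=G-yB$, turns this into
$$\beta'=y\beta-(s-\beta)(1-\beta).$$
Dividing by $\beta$ and differentiating in $s$, we obtain
$$\xi'=\frac{s-\beta^2}{\beta}\,(\xi-\xi_*),\qquad \xi_*=\frac{1-\beta}{s-\beta^2}.$$
Since $s>1$, the function $\xi_*$ decreases in $\beta$ and so is non-decreasing in $w$. The coefficient of $\xi-\xi_*$ is at least $s-1$. If $\xi<\xi_*$ at some point, the gap would grow from there on and force $\xi\to-\infty$. This contradicts $\xi\ge0$ and proves the claim.

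Put $x=1/(a-1)$ and $d=x-EW$. The identity $E[W(a-\beta(W))]=1$ gives $E[W(1-\beta(W))]=(a-1)d$, so $d>0$. By the monotonicity of $\xi$ and $\beta$,
$$E\int_x^W\xi\beta\ge\xi(x)E\int_x^W\beta\ge\xi(x)E\big[W-x-W(1-\beta(W))\big]=-\xi(x)ad.$$
Hence $\Psi(x)\le-d(1-a/s)<0$, and the bounds on $a$ follow.

Finally, $f(0)\ge a-1>1/h-1$. By log-concavity, the hazard rate of $W$ increases from $f(0)$, and it is at most $a$. Therefore
$$\frac1{eh}=f_{1/h,0}(h)\le f(h)\le ae^{-hf(0)}.$$
Together with $ah<1+h$, this gives the upper bound on $f(0)$.

### A.2 Three lemmas

By scale equivariance we take $\sigma_0=1$ and write $X_i=\theta_i^0+Z_i$. Let $\eta=(a,b,\tau,\sigma)$. Write $P_\eta$ for the model given $\eta$, and $m$ for the density of one observation under $P_\eta$. Put
$$t=\sqrt{2L},\quad T=t+1,\quad D=\frac{T^2}{\sigma^2},\quad\rho=\frac{\tau^2}D,\quad u=\frac\rho{1+\rho}.$$
Once $\sigma\to1$, this $u$ differs by $o(1)$ from the one in Theorem 3.1.

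Under $P_\eta$, we have $X=TZ/\sqrt K$, where $Z\sim N(0,1)$ and $K=D\kappa$ has the law
$$\nu(\mathrm dK)=\epsilon\omega\,(1-\kappa)^{b-1}\frac{1+\rho K}{1-\kappa+\rho K}\,\mu_{a,u}(\mathrm dK),\qquad 0<K<D.\tag{A1}$$
Here $\omega$ is defined by $\epsilon\omega=\{\mathcal ZD^a(1+\rho)\}^{-1}$. With $w=\log(x^2/T^2)$, set
$$q(w)=\frac{|x|m(x)}\epsilon=\frac1\epsilon\int\chi(Ke^w)\,\mathrm d\nu,\qquad z=\frac{P_\eta(|X|>T)}\epsilon=\frac1\epsilon\int2\bar\Phi(\sqrt K)\,\mathrm d\nu.$$

We use two elementary facts. For $b>1$, (2) is a $\mathrm{Beta}(a,b-1)$ density multiplied by a decreasing function, so
$$E_\eta\kappa\le a/(a+b-1).\tag{A2}$$
Also, the log-density of $\log\kappa$ has derivative
$$a-1+\frac{(1-b)\kappa}{1-\kappa}+\frac1{1-\kappa+\tau^2\kappa}.\tag{A3}$$

Let $\Omega_0$ be $\Omega$ under (P1), $\{(a,0):0<a\le\bar a\}$ under (P2), and $\{(1/2,0)\}$ under (P3). Let $\Lambda^*=\max_{\Omega_0}\Lambda$, and let $\mathcal N$ be the compact set of triples $(a,u,1/J(a,u))$ at which it is attained. Under (P2), $\Lambda(a,0)=\log a-ah$, so the maximizer is $a=\min(1/h,\bar a)$.

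The first lemma concerns the Poisson process log-likelihood used for exceedances in extreme value theory [14].

**Lemma A.1:** *Let $H_p\to H$ weakly, where the $H_p$ are finite measures on a fixed compact set $\mathcal W\subset(0,\infty)$, and let $c_p\to1$. Put*
$$F_p(\eta)=\int\log q\,\mathrm dH_p-c_pz.$$
*Then $\limsup_p\sup_\eta F_p(\eta)\le\Lambda^*-1$. If the supremum is restricted to $\operatorname{dist}((a,u,\omega),\mathcal N)\ge\delta>0$, the bound improves to $\Lambda^*-1-c(\delta)$, with $c(\delta)>0$ independent of the sequences $H_p$ and $c_p$.*

**Proof:** Take a sequence $\eta=\eta_p$ along which $F_p$ is bounded below. We pass to subsequences freely. Since $m$ decreases in $|x|$, we have $q\le Cz$ on $\mathcal W$. Hence $z\asymp1$ and $\sup_{\mathcal W}q\ge c$.

For each fixed $x$,
$$\nu(0,x]\le\frac{\epsilon z}{2\bar\Phi(\sqrt x)}=O(\epsilon).$$
Thus $K\to\infty$ in $P_\eta$-probability, and $D\to\infty$.

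Uniformly on $\mathcal W$, the ratio $\chi(Ke^w)/\bar\Phi(\sqrt K)$ tends to zero both as $K\to0$ and as $K\to\infty$. The contribution to $q$ from $K\notin[1/x,x]$ is therefore uniformly small for large $x$. In particular, $\nu[1/x_0,x_0]\ge c\epsilon$ for some fixed $x_0$.

By (A2) and $E_\eta K\to\infty$, we have $(b-1)_+/D=o(a)$. So (A3) is at least $a(1-o(1))-1$ on $K\le2x_0$. If $a\to\infty$, this would give $\nu(0,x_0]=o(\nu(0,2x_0])=o(\epsilon)$, a contradiction. Thus $a$ is bounded and $b/D\to0$.

By (A1), $\mathrm d\nu/\mathrm d\mu_{a,u}=\epsilon\omega(1+o(1))$ uniformly on bounded sets. Hence $\omega\asymp1$, and we may assume that $(a,u,\omega)\to(a',u',\omega')$. Fatou's lemma gives $\omega'J'\le\liminf z$, where $J'=J(a',u')$. In particular, $(a',u')\in\Omega$.

Under (P2), $u'=0$ because $D\to\infty$. Under (P3), $1/K$ is at least $\rho$ times a squared standard Cauchy variable, so again $u'=0$. In all cases $(a',u')\in\Omega_0$.

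The truncation above now shows that $q\to\omega'J'f_{a',u'}$ uniformly on $\mathcal W$. Therefore
$$\limsup F_p\le\Lambda(a',u')+\log(\omega'J')-\omega'J'.$$
The right side is continuous and has compact upper level sets. Its maximum is $\Lambda^*-1$, attained exactly on $\mathcal N$. Both claims follow. ■

Call a sequence $\eta_p$ *regular* if:

- $\sigma\to1$;
- $(a,u,\omega)\to(a^*,u^*,1/J^*)\in\mathcal N$ with $u^*<1$;
- either $b=1/2$, or $b\le2$ and $\tau$ is bounded away from zero.

For such a sequence write $f=f_{a^*,u^*}$. Let $\ell(x)$ be the contribution of $\kappa\le1/2$ to $m(x)$, and let $\phi_\sigma$ be the $N(0,\sigma^2)$ density.

**Lemma A.2:** *Along a regular sequence:*

(1) *The quantities $E_\eta(1-\kappa)$, $\sup\ell$ and $\int\ell$ are $O(\epsilon L^C)$. Uniformly in $x$,*
$$m(x)=\phi_\sigma(x)+\ell(x)+O(\epsilon L^Ce^{-x^2/5}).$$

(2) *Uniformly for bounded $w$, $|x|\ell(x)/\epsilon\to f(w)$, and inserting a factor $\kappa$ in the integral defining $\ell(x)$ gives $O(\ell(x)/L)$. Also, $\int_{|x|>t-1}\ell\sim\epsilon$.*

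(3) *The quantity $V=E_\eta[\theta^2;|X|\le T]/(\epsilon T^2)$ satisfies*
$$V\asymp\int_1^DK^{-1}\,\mathrm d\mu_{a,u}\ge c.$$
*If $a^*<1$, or if $u^*>0$ and $a^*<2$, then $V\to\int_{-\infty}^0e^wf(w)\,\mathrm dw$.*

**Proof:** The factor multiplying $\epsilon\omega\mu_{a,u}$ in (A1) tends to 1 for each $K$, and lies between positive constants on $(0,D/2]$. On $[D/2,D)$, its product with $1-\kappa$ is at most $C(1-\kappa)^{-1/2}$. The density of $\mu_{a,u}$ varies by a bounded factor on $[D/4,D]$. Hence
$$\nu\asymp\epsilon\mu_{a,u}\ \text{ on }(0,D/2],\qquad\int_{D/2}^D(1-\kappa)\,\mathrm d\nu\le C\epsilon\,\mu_{a,u}[D/4,D/2].\tag{A4}$$

The density of $\mu_{a,u}$ is eventually at most $C(K^{a^*/2-1}+K^{2a^*-1})$. This gives the three bounds in (1). It also gives (2), by dominated convergence and $\kappa=K/D$. The expansion of $m$ follows because, for $\kappa\ge1/2$,
$$|\phi_{\sigma/\sqrt\kappa}(x)-\phi_\sigma(x)|\le C(1-\kappa)e^{-x^2/5}.$$

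For (3), use $\theta\mid X,\kappa\sim N((1-\kappa)X,\sigma^2(1-\kappa))$ to write
$$V=\frac1\epsilon\int(1-\kappa)\Big\{(1-\kappa)E\Big[\frac{Z^2}K;Z^2\le K\Big]+\frac{P(Z^2\le K)}D\Big\}\,\mathrm d\nu.$$
The term in braces is at most $2\min(1,1/K)$, and is at least $c/K$ on $[1,D/2]$. The order of $V$ follows from (A4).

In the two stated cases, $K^{-1}\mathrm d\mu_{a,u}/\mathrm dK\le CK^{-1-c}$ on $[1,\infty)$. Dominated convergence then gives
$$V\to\frac1{J^*}\int E\Big[\frac{Z^2}K;Z^2\le K\Big]\,\mathrm d\mu_{a^*,u^*}.$$
This is the claimed limit, because $\log(Z^2/K)$ has density $\chi(Ke^w)$. ■

We next split the observations. Fix $\delta_0>0$ so small that, for large $p$, the values $W_i=\log(X_i^2/T^2)$ with
$$i\in S'=\{i\in S:|Z_i|\le\delta_0t\}$$
lie in a fixed compact set $\mathcal W\subset(0,\infty)$. Let $I=\{i\notin S:|X_i|\le T\}$ and $n=|I|$, and let $O$ be the set of remaining indices.

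Since $\phi(T)\le\epsilon e^{-t}$, normal tail bounds and Markov's inequality give
$$\sum_{i\in O}\big\{1+X_i^2+\log_+(1/|X_i|)\big\}=o_P(k).\tag{A5}$$
Moreover, $n/p\to1$ and $k^{-1}\sum_{S'}\delta_{W_i}\to H$ in probability. The likelihood of $\eta$ is proportional to
$$\mathcal L(\eta)=\prod_{I}\frac{m(X_i)}{\phi(X_i)}\prod_{S'}q(W_i)\prod_Om(X_i).$$

**Lemma A.3:** $\int\mathcal L\,\mathrm d\Pi\ge\exp\{k(\Lambda^*-1)-o_P(k)\}$.

**Proof:** Choose $(a^*,u^*,1/J^*)\in\mathcal N$ with $u^*<1$. This is possible because $f_{a+1,1}=f_{a,0}$.

If $a$ lies in a compact subset of $(0,\infty)$, $b\le2$ and $\tau$ is bounded away from zero, then
$$\mathcal Z=1/(b\tau^2)+O(1).\tag{A6}$$
Indeed, $\kappa^{a-1}/(1-\kappa+\tau^2\kappa)$ has a bounded integral over $(0,1/2]$, is uniformly Lipschitz on $[1/2,1]$, and equals $\tau^{-2}$ at 1.

Under (P1) put $\tau_p^2=1+T^2u^*/(1-u^*)$, and under (P2) put $\tau_p=\tau$. In both cases let
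$$b_p=\frac{\epsilon T^{2a^*}}{(1-u^*)J^*\tau_p^2}.$$
Under (P3), where $\mathcal Z=\pi/\tau$, put $\tau_p=\pi\epsilon T/J^*$.

Define a set $\mathcal B$ by imposing on the random hyper-parameters the conditions $a\in[a^*-\epsilon,a^*]$ and $\sigma,\ b/b_p,\ \tau/\tau_p\in[1,1+\epsilon]$. Then $\Pi(\mathcal B)\ge e^{-CL}=e^{-o(k)}$, and every sequence in $\mathcal B$ is regular with the chosen limit.

On $\mathcal B$, the expansion in Lemma A.2(1) holds with $\phi$ in place of $\phi_\sigma$. Uniformly on $\mathcal B$, for large $p$, we therefore have:

- $q\ge(1-o(1))f$ on $\mathcal W$;
- $m\ge\sigma^{-1}E_\eta(\sqrt\kappa)\,\phi\ge\phi/2$ everywhere;
- $m\ge\phi$ on $t-1\le|x|\le T$.

The function $\Delta=(m/\phi-1)1\{|x|\le t-1\}$ satisfies
$$\int\Delta\phi=-\int_{|x|>t-1}(m-\phi)=-\epsilon(1+o(1)),\qquad\int\Delta^2\phi\le\epsilon^2L^Ce^{(t-1)^2/2}=o(\epsilon).$$
By $\log(1+\Delta)\ge\Delta-\Delta^2$ and (A5), uniformly on $\mathcal B$,
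$$\log\mathcal L\ge k\Lambda^*+\sum_{i\notin S}(\Delta-\Delta^2)(X_i)-o_P(k).$$

Average this inequality over the normalized prior on $\mathcal B$. The linear sum becomes $-k+o_P(k)$ by Chebyshev's inequality, and the quadratic sum becomes $o_P(k)$ by Markov's inequality. Jensen's inequality completes the proof. ■

### A.3 Proof of Theorem 3.1

As in [15], we bound the numerator and the denominator of the posterior separately. Fix $i_0\in S'$. We have
$$m(x)\le1/|x|,\qquad\int_0^\infty q(W_{i_0})\,\frac{\mathrm d\sigma}\sigma=\frac1{2\epsilon}.\tag{A7}$$
In particular, the posterior is proper.

Condition on $I$ and $(X_i)_{i\notin I}$. The observations in $I$ are then independent standard normals truncated to $[-T,T]$. Let $\mathcal A$ be an event concerning $(\eta,\boldsymbol\theta_I)$, and let $P_\eta^T$ be $P_\eta$ conditioned on $\max_I|X_i|\le T$. By Fubini's theorem, the conditional expectation of $\int\Pi(\mathcal A\mid\mathbf X,\eta)\mathcal L\,\mathrm d\Pi$ equals
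$$\int P_\eta^T(\mathcal A)\Big\{\frac{1-\epsilon z}{1-2\bar\Phi(T)}\Big\}^n\prod_{S'}q(W_i)\prod_Om(X_i)\,\mathrm d\Pi.$$

Take $H_p=k^{-1}\sum_{S'\setminus\{i_0\}}\delta_{W_i}$ and $c_p=n/p$. We have $n\bar\Phi(T)=o(k)$ and $L=o(k)$. Hence (A5), (A7), Markov's inequality and Lemma A.3 yield
$$\Pi(\mathcal A\mid\mathbf X)\le e^{o_P(k)}\sup_\eta P_\eta^T(\mathcal A)\,e^{k\{F_p(\eta)-\Lambda^*+1\}}.\tag{A8}$$

Lemma A.1 applies along subsequences on which $H_p$ and $c_p$ converge almost surely. For each $\delta>0$, with probability tending to one, the set $\{\operatorname{dist}((a,u,\omega),\mathcal N)\ge\delta\}$ therefore has posterior mass at most $e^{-ck}$.

To identify $\sigma$, let $d(\eta)$ be the Kolmogorov distance between the laws with densities $m$ and $\phi$. Let $\mathcal E$ be the event that the empirical distribution of $(X_i)_{i\notin S}$ is within Kolmogorov distance $\epsilon^{1/3}$ of $N(0,1)$.

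For a sample of size $j$, the probability that the empirical distribution is at distance more than $\delta$ from the true one is at most $2e^{-2j\delta^2}$ [16]. Hence $P(\mathcal E)\to1$. If $d(\eta)>2\epsilon^{1/3}$, the same bound gives, for large $p$,
$$E\Big[1_{\mathcal E}\prod_{i\notin S}\frac{m(X_i)}{\phi(X_i)}\Big]=P_\eta(\mathcal E)\le2\exp(-ke^{L/3}).$$
By (A5) and $q\le1/\epsilon$, the remaining factor of $\mathcal L$ is at most $e^{kL+o_P(k)}q(W_{i_0})$. By (A7), Markov's inequality and Lemma A.3, these values of $\eta$ have posterior mass at most $e^{-k}$ with probability tending to one.

Since $k/\log p\to\infty$, there is a deterministic sequence $\delta_p\to0$ such that
$$\mathcal G_p=\{\eta:\operatorname{dist}((a,u,\omega),\mathcal N)\le\delta_p,\ d(\eta)\le2\epsilon^{1/3}\}$$
satisfies $\Pi(\mathcal G_p^c\mid\mathbf X)\le p^{-1}$ with probability tending to one.

Take any sequence $\eta_p\in\mathcal G_p$. The characteristic function of $m$ is $v\mapsto E_\eta\exp\{-v^2\sigma^2/(2\kappa)\}$, and it converges to $e^{-v^2/2}$. Therefore $\sigma^2/\kappa\to1$ in $P_\eta$-probability, and $\limsup\sigma\le1$.

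Suppose that $\sigma^2\le1-2\delta$ along a subsequence. On $\kappa\le1-\delta$, the derivative (A3) is at most $a+2/\delta$, which is bounded. The probability that $\log(\kappa/\sigma^2)\in[-3\delta,-\delta]$ is then at least a fixed multiple of the probability that it lies in $[-\delta,\delta]$. This contradicts $\kappa/\sigma^2\to1$. Hence $\sigma\to1$ and $\kappa\to1$ in probability, and (A2) gives $\limsup b\le1$.

This proves the assertions on $\sigma$, $a$ and $u$. Under (P1) and (4), Theorem 2.1 gives $\tau^2\asymp L$. In that case and under (P2), $1/\mathcal Z\asymp\epsilon D^a\to0$, so (A6) gives $b\tau^2\asymp\epsilon L^a$. The theorem follows.

### A.4 Proof of Theorem 3.2

From now on, (4) is assumed under (P1). By Section A.3, every sequence in $\mathcal G_p$ has a regular subsequence. The estimates of Lemma A.2 therefore hold uniformly on $\mathcal G_p$.

Lemma A.2(1) and the bound on $d(\eta)$ give $|\sigma-1|=O(\epsilon^{1/3})$. Thus, uniformly for $T/2\le|x|\le CT$, we have $\phi_\sigma\sim\phi$ and
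$$m=\phi_\sigma+\ell\{1+o(1/L)\},\qquad m(x)E_\eta(1-\kappa\mid x)=\ell(x)\{1+O(1/L)\}.\tag{A9}$$

*Coordinates outside $I$.* For $i\in S'$ we have $\phi(X_i)\le\epsilon^{1+c}$ and $\ell(X_i)\asymp\epsilon/t$. Hence
$$E_\eta(\kappa\mid X_i)=O(1/L).\tag{A10}$$
For every $i$,
$$E_\eta[(\theta_i-X_i)^2\mid X_i]\le\sigma^2+X_i^2E_\eta(\kappa\mid X_i).$$
By (A5) and (A10), the sum $\sum_{i\notin I}(\theta_i-\theta_i^0)^2$ has conditional posterior mean $O_P(k)$, uniformly on $\mathcal G_p$. It contributes $o(1)$ to $R$.

*Coordinates in $I$.* Put $U_i=\theta_i^2/T^2$. These variables are independent and identically distributed under $P_\eta^T$. Given $(X_i,\kappa_i)$, the variable $\theta_i/T$ is normal, with mean in $[-1,1]$ and variance at most $1/D\le1/8$.

Conditionally on $(X_i,\kappa_i)$, the Cauchy–Schwarz inequality and the equivalence of Gaussian moments give
$$E(U_i^2e^{U_i})\le(EU_i^4)^{1/2}(Ee^{2U_i})^{1/2}\le C(EU_i)^2\le 2C\,EU_i.$$
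Write $\bar U=E_\eta^TU_i$. It follows that $E_\eta^Te^{\lambda U_i}\le\exp\{(\lambda+C\lambda^2)\bar U\}$ for $|\lambda|\le1$.

By Lemma A.2(3), $n\bar U=(1+o_P(1))kV$ and $V\ge c$. For fixed $0<\delta<1$, Chernoff's bound gives, with probability tending to one,
$$\sup_{\eta\in\mathcal G_p}P_\eta^T\Big(\Big|\sum_IU_i-n\bar U\Big|>\delta n\bar U\Big)\le2e^{-c\delta^2k}.$$
Insert this event, intersected with $\{\eta\in\mathcal G_p\}$, into (A8) and apply Lemma A.1. Since $T^2\sim2L$, we conclude that
$$R/V\to1\quad\text{in posterior probability.}$$

*Evaluation of $V$.* Put $\gamma=a$ under (P2) and $\gamma=a-1$ under (P1). On $[1,D]$ we have $\mathrm d\mu_{a,u}\asymp K^{\gamma-1}\mathrm dK$. Under (P2) this holds because $\rho K\le\tau^2$, and under (P1) because $u$ is bounded away from zero. Thus
$$V\asymp\int_1^DK^{\gamma-2}\,\mathrm dK=L^{(\gamma-1)_++o(1)},$$
and Fatou's lemma shows that $V\to\infty$ whenever $\liminf\gamma\ge1$.

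The finite limits follow from Lemma A.2(3). Under (P1) we also use the continuity of $\int_{-\infty}^0e^wf_{a,u}$ on $\{0<u<1,\ 0<a<2\}$. Under (P2) and (P3) we use $\int_{-\infty}^0e^wae^{-aw}\,\mathrm dw=a/(1-a)$ for $a<1$.

### A.5 Proof of Theorem 3.4

Given $\eta$, the posterior mean of $\theta_i$ is $g_\eta(X_i)$, where $g_\eta(x)=xE_\eta(1-\kappa\mid x)$. We have $|g_\eta(x)|\le|x|$ and $\|\mathbf X\|^2=O_P(p)$. Restricting the posterior to $\mathcal G_p$ therefore changes $\hat{\boldsymbol\theta}$ by $o_P(1)$ in norm, and we make this restriction.

By (A5) and (A10), $\sum_{i\notin I}(\hat\theta_i-X_i)^2=o_P(k)$. Since $\sum_{i\notin I}Z_i^2=k+o_P(k)$, these coordinates contribute $k+o_P(k)$ to the loss. We split the coordinates in $I$ into two ranges.

*The range $|x|\le t-1$.* For $T/2\le|x|\le t-1$, (A9) gives $|g_\eta(x)|\le C\epsilon/\phi(x)$. By the monotone likelihood ratio property, $|g_\eta|$ increases with $|x|$. Hence $|g_\eta(x)|\le\epsilon^{3/4+o(1)}$ for $|x|\le T/2$. It follows that
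$$\int_{|x|\le t-1}\sup_{\mathcal G_p}g_\eta^2\,\phi\le\epsilon^{3/2+o(1)}+C\epsilon^2te^{(t-1)^2/2}=o(\epsilon).$$
This range contributes $o_P(k)$.

*The range $t-1<|x|\le T$.* Here (A9) and Lemma A.2(2) give, uniformly on $\mathcal G_p$,
$$g_\eta(x)=(1+o(1))\,\operatorname{sign}(x)\,\frac{ty}{y+\phi(x)},\qquad y=\frac{\epsilon f_{a,u}(0)}t.$$
The fraction increases with $y$. Up to factors $1+o(1)$, $|\hat\theta_i|$ therefore lies between the two values obtained by replacing $f_{a,u}(0)$ with its minimum and its maximum over $\mathcal N$.

Fix either value $f_0$, and put $y=\epsilon f_0/t$. Then $\phi(T)\ll y\ll\phi(t-1)$, and the substitution $v=\phi(x)$ gives
$$\int_{t-1<|x|\le T}\Big\{\frac{ty}{y+\phi(x)}\Big\}^2\phi(x)\,\mathrm dx\sim2t\int_{\phi(T)}^{\phi(t-1)}\frac{y^2\,\mathrm dv}{(y+v)^2}\sim2ty=2\epsilon f_0.$$
The corresponding sum over the $p-k$ zero coordinates has independent terms bounded by $t^2$. Its mean is $2kf_0(1+o(1))$ and its variance is $O(kt^2)=o(k^2)$. Hence it equals $2kf_0+o_P(k)$.

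Adding the contributions proves the bounds under (P1). Under (P2) and (P3), the set $\mathcal N$ is a single point, with $f_0=a^*$ and $f_0=1/2$, respectively. ■
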